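# Worst-Case Iteration Complexity of Block Gauss-Southwell Rules for the Coordinate Gradient Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coordinate gradient descent (CGD) method for $\ell_1$-regularized convex minimization is commonly parallelized by updating the coordinates whose residual is at least a fraction $\upsilon$ of the largest one. We study its worst-case iteration count in dimension $n$, for fixed $\upsilon<1$ and uniformly conditioned diagonal scalings, when the smooth term is strongly convex with condition number $\kappa$. We give a descent method that moves only such coordinates and needs $O(\kappa\sqrt n)$ iterations, up to logarithmic factors. Conversely, for large $n$ and $\kappa$, there is a quadratic on which every method of this type with monotone or Barzilai-Borwein steps needs $\Omega(\kappa n^{1/2-O(1/\log\kappa)})$ iterations. The bounds agree up to logarithms when $\kappa$ is at least a fixed power of $n$. We then allow arbitrary real stepsizes. No choice of them improves the order $n\kappa$ needed by the exact single-coordinate rule to halve the error. If the whole threshold block is updated with scalar scaling, $n^{1/5-o(1)}$ iterations remain necessary as $\kappa$ grows slowly. Finally, a threshold with memory, tuned to $\kappa$, removes the polynomial dependence of the iteration count on $n$ while keeping the greedy rate per coordinate update.

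**Key words.** Coordinate gradient descent, Gauss-Southwell rule, iteration complexity, nonmonotone descent, $\ell_1$-regularization

## 1 Introduction

Sparse estimation in signal processing and classification leads to the problem

$$\min_{x\in\Re^n}\ F(x)\stackrel{\rm def}{=}f(x)+\rho^T|x|, \tag{1}$$

where $f$ is smooth and convex and $\rho\ge0$. Yun and Toh [16] solve (1) by the CGD method of Tseng and Yun [14]. Their implementation computes a proximal residual and updates every coordinate whose residual reaches a fraction $\upsilon^k\ge0.01$ of the largest. Similar rules appear in parallel selective methods [4] and stagewise pursuits [3].

In the experiments of [16], this rule often takes fewer iterations than methods that update all coordinates. Barzilai-Borwein (BB) steps [2] help those methods but generally hurt CGD, and Yun and Toh ask whether nonmonotone descent can make CGD faster. This raises two questions. Can a greedy block keep pace with a full gradient step? Can a better stepsize make up the difference?

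Existing rates are based on the progress in one step. Nutini et al. [10] analyzed the single-coordinate rule through strong convexity in the $\ell_1$ norm. Extensions to blocks and to composite problems are given in [11] and [7], and Stich, Raj and Jaggi [13] gave an example where greedy and random selection make comparable progress. For a fixed threshold, the one-step argument gives $O(n\kappa)$ iterations per digit, as if each block were a singleton.

Stepsizes alone can accelerate other methods. This is known for gradient descent on quadratics [15] and on general convex functions [1], and for two-block cyclic descent on least squares with orthogonal blocks [12]. We know of no corresponding result, positive or negative, for Gauss-Southwell selection.

This paper makes three contributions, all for strongly convex $f$. The lower bounds use quadratics with $\rho=0$ and require $n$ and $\kappa$ to be large enough in terms of $\upsilon$.

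First, we determine the cost of moving only near-maximal coordinates with diagonal scaling and monotone or BB steps. It is $\kappa\sqrt n$ up to logarithms whenever $\kappa\ge n^a$ for a fixed $a>0$ (Theorems 3.1 and 4.2). A fixed threshold with exact line search is slower and needs order $n\kappa$ (Theorem 4.1).

Second, we treat arbitrary real stepsizes, which may be chosen with knowledge of the solution. For the exact single-coordinate rule, order $n\kappa$ iterations are still needed to halve the error (Theorem 5.1). For the threshold rule with scalar scaling, order $n^\gamma$ iterations are needed for every $\gamma<1/5$, at a condition number independent of $n$ (Theorem 5.2). Thus nonmonotone descent cannot close the worst-case gap to the gradient method.

Third, we show how to avoid these bounds. If the threshold is forced to decay at a rate of order $1/\kappa$, then $O(\kappa\log(n\kappa/\epsilon))$ iterations suffice for (1), and each coordinate update still earns the greedy rate (Theorem 3.2).

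Section 2 describes the methods and Section 3 proves the upper bounds. Sections 4 and 5 prove the lower bounds. Section 6 lists what remains open.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $d_{\mathcal J}$ is $d$ with the entries outside $\mathcal J$ set to zero. The minimizer of (1) is $x^*$, and $F^*=F(x^*)$. Logarithms are natural. A coordinate *moves at time $k$* if it differs in $x^k$ and $x^{k+1}$.

## 2 Block Coordinate Gradient Descent Method

We normalize $f$ as follows.

**Assumption 1** *$\nabla f$ is $1$-Lipschitz and $f$ is $1/\kappa$-strongly convex.*

For each $j$, define

$$m_j(s)=\nabla f(x)_js+\rho_j|x_j+s|-\rho_j|x_j|.$$

Let $d_j(x)$ minimize $m_j(s)+s^2/2$, and let $-q_j(x)$ be the minimum value. The vector $d(x)$ is the CGD direction with scaling matrix $I$. It equals $-\nabla f(x)$ if $\rho=0$. With $d^k=d(x^k)$, an iteration is

$$x^{k+1}=x^k+\alpha^kd^k_{\mathcal J^k}. \tag{2}$$

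All methods stop if $d^k=0$. The Gauss-Southwell-r rule is implemented in [16] as the *threshold rule*

$$\mathcal J^k=\{j:\ |d_j^k|\ge\upsilon^k\|d^k\|_\infty\}. \tag{3}$$

The Gauss-Southwell-q version thresholds $q_j(x^k)$ instead. The *minimization rule* chooses $\alpha^k$ by exact line search.

The next definition also allows subsets of the block (3) and diagonal scalings.

**Definition 2.1** *A sequence with steps $s^k=x^{k+1}-x^k$ is $\upsilon$-greedy if $s_j^k\ne0$ implies*

$$|d_j^k|\ge\upsilon\|d^k\|_\infty,\qquad |s_j^k|\ge\upsilon\|s^k\|_\infty,\qquad s_j^kd_j^k>0. \tag{4}$$

*The step $s^k$ is tame if $F(x^{k+1})\le F(x^k)$ or $\|s^k\|_\infty\le\beta^k\|d^k\|_\infty$, where*

$$\beta^k=\max\left\{1,\ \max_{l\le k,\ s^l\ne0}\frac{\|s^l\|^2}{(s^l)^T(\nabla f(x^{l+1})-\nabla f(x^l))}\right\}.$$

Suppose $\rho=0$ and CGD uses diagonal scaling matrices of condition number at most $\chi$, positive stepsizes, and either version of the threshold rule with $\upsilon^k\ge\upsilon$. Then its iterates are $(\upsilon/\chi)$-greedy. Armijo and minimization steps are tame. In (2), both BB formulas, their delayed variants, and any step obtained from them by backtracking are also tame.

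## 3 Convergence Analysis

### 3.1 Known Convergence Results

We first collect some standard estimates.

**Lemma 3.1** *Under Assumption 1, the following hold.*

(a) *Every step (2) with $0<\alpha^k\le1$ satisfies $F(x^{k+1})\le F(x^k)-\alpha^k\sum_{j\in\mathcal J^k}q_j(x^k)$.*

(b) *If $\delta=d(x+u)-d(x)$, then $\|u\|/\kappa\le\|\delta\|\le2\|u\|$ and $2u^T\delta\le-\|\delta\|^2-\|u\|^2/\kappa$.*

**Proof.** Part (a) follows from the descent lemma when $\alpha^k=1$, and then from convexity. The map $x\mapsto x+d(x)$ is a gradient step followed by soft thresholding, so it is a $(1-1/\kappa)$-contraction. Thus $\|u+\delta\|\le(1-1/\kappa)\|u\|$, which gives (b). ∎

**Proposition 3.1** *Suppose Assumption 1 holds and $\rho=0$. With (3), $\upsilon^k=\upsilon$, and unit or minimization steps, each iteration multiplies $F-F^*$ by at most $1-1/(\kappa(1+\upsilon^2n))$.*

**Proof.** Combine Lemma 3.1(a) with $2(F-F^*)/\kappa\le\|d\|^2\le(1+\upsilon^2n)\|d_{\mathcal J}\|^2$. ∎

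### 3.2 New Convergence Results

To improve Proposition 3.1, we decrease a high $\ell_p$ norm of the residual. Moving along the gradient of a convex function of the residual is the idea of dual preconditioning [8]. Here we must realize that direction by greedy steps.

Fix $0<\upsilon<1$ and set

$$\bar\upsilon=\frac{3+\upsilon}4,\qquad p=\left\lceil\frac{4\log(16n\kappa)}{1-\upsilon}\right\rceil.$$

Then $p\ge11/(1-\upsilon)$ and $\bar\upsilon^{p-1}\le1/(4\sqrt{n\kappa})$. At a point $x$ with $d=d(x)\ne0$, put

$$t=\|d\|_\infty,\qquad w_j={\rm sgn}(d_j)(|d_j|/t)^{p-1}.$$

**Lemma 3.2** *We have $\|w\|\ge1$ and $\|d\|_p^p\le\sqrt n\,t^p\|w\|$. If $\|\delta\|_\infty\le t/(2p)$, then*

$$\|d+\delta\|_p^p\le\|d\|_p^p+pt^{p-1}w^T\delta+p^2t^{p-2}\|\delta\|^2. \tag{5}$$

**Proof.** The first two claims follow from $\|w\|_\infty=1$ and $\|d\|_p^p\le t^p\|w\|_1$. For (5), use Taylor's theorem and $(1+1/(2p))^{p-2}\le2$. ∎

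We consider two ways to choose blocks and stepsizes.

**Budget cycle:**

At $x$, let $\eta=1/(4p\|w\|)$ and $\mathcal S=\{j:|d_j|\ge\bar\upsilon t\}$. Give each $j\in\mathcal S$ the budget $a_j=\eta t|w_j|$. Start with $y=x$. For $l=0,\dots,\lceil2\log(16n\kappa)\rceil-1$:

1. Set $\alpha=(\eta/2)(2/3)^l$ and $\mathcal J=\{j\in\mathcal S:a_j\ge\alpha|d_j(y)|\}$.
2. Subtract $\alpha|d_j(y)|$ from $a_j$ for $j\in\mathcal J$, and replace $y$ by $y+\alpha d(y)_{\mathcal J}$.

Empty blocks are skipped.

**Random threshold step:**

At $x^k$, let $\eta=1/(\kappa p^3\|w\|)$. Draw $\upsilon^k$ uniformly from $[\bar\upsilon,1]$. Use the block (3) and $\alpha^k=\eta(1-\bar\upsilon)(p-2)(\upsilon^k)^{p-3}$.

The next theorem shows that both choices replace $n$ by $\sqrt n$.

**Theorem 3.1** *Suppose Assumption 1 holds, and let $\upsilon,\epsilon\in(0,1)$.*

(a) *For any $\rho\ge0$, repeated budget cycles generate a monotone $\upsilon$-greedy sequence. It reaches $\|x^k-x^*\|\le\epsilon\|x^0-x^*\|$ within*

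$$O\!\left(\frac{\kappa\sqrt n}{1-\upsilon}\log^2(2n\kappa)\log\frac{2n\kappa}\epsilon\right)\ \text{iterations.}$$

(b) *If $f$ is quadratic and $\rho=0$, random threshold steps are monotone. They reach $\mathbb E\|x^k-x^*\|\le\epsilon\|x^0-x^*\|$ within $O(\kappa^2\sqrt n\,p^3\log(2n\kappa/\epsilon))$ iterations.*

**Proof.** (a) Let $v=\eta tw$, so that $\|v\|=t/(4p)$. No budget is exceeded, so $\|y-x\|\le\|v\|$ throughout the cycle. Lemma 3.1(b) gives

$$\|d(y)-d\|\le t/(2p)\le(1-\upsilon)t/22.$$

Hence every $j\in\mathcal S$ keeps the sign of its residual and satisfies

$$0.7t\le|d_j(y)|\le1.05t,\qquad |d_j(y)|\ge\upsilon\|d(y)\|_\infty.$$

The steps are therefore $\upsilon$-greedy. They are monotone by Lemma 3.1(a).

We claim that $a_j\le b_l=\eta t(2/3)^l$ before step $l$. This is true for $l=0$. At step $l$ we have $\alpha|d_j(y)|\in[0.35b_l,0.525b_l]$. So the remaining budget is at most $0.65b_l$, whether or not $j$ is selected, and the claim follows.

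Let $u$ be the displacement over the cycle. The claim on $\mathcal S$, and the bound on $\bar\upsilon^{p-1}$ off $\mathcal S$, give $|u_j-v_j|\le\eta t/(4\sqrt{n\kappa})$ for all $j$. Thus $\|u-v\|\le\|v\|/(4\sqrt\kappa)$. For $\delta=d(x+u)-d$, Lemma 3.1(b) yields

$$v^T\delta\le u^T\delta+\|u-v\|^2+\frac{\|\delta\|^2}4\le-\frac{\|\delta\|^2}4-\frac{\|v\|^2}{5\kappa}.$$

Insert this in (5). Since $\eta\le1/(4p)$, the terms in $\|\delta\|^2$ have a nonpositive sum. Hence

$$\|d(x+u)\|_p^p\le\|d\|_p^p-\frac{t^p\|w\|}{20\kappa}\le\left(1-\frac1{20\kappa\sqrt n}\right)\|d\|_p^p.$$

Finally, $\|x-x^*\|\le\kappa\sqrt n\|d(x)\|_p$ and $\|d^0\|_p\le2\|x^0-x^*\|$. So $\lceil20p\kappa\sqrt n\log(2\kappa\sqrt n/\epsilon)\rceil$ cycles suffice.

(b) The steps are monotone because $\alpha^k\le1$. Let $Q=\nabla^2f$ and let $s$ be the step, so that $\delta=-Qs$. We have $\|s\|\le\eta pt\|w\|/3$ and $\mathbb Es=\eta t\tilde w$, where

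$$\tilde w_j=(d_j/t)\max\{(|d_j|/t)^{p-2}-\bar\upsilon^{p-2},0\}.$$

Since $\|\tilde w-w\|\le1/(3\sqrt\kappa)\le(w^TQw)^{1/2}/3$, we get $w^TQ\tilde w\ge2\|w\|^2/(3\kappa)$. By (5),

$$\mathbb E\|d+\delta\|_p^p\le\|d\|_p^p-\left(\frac23-\frac19\right)\frac{p\eta t^p\|w\|^2}\kappa\le\left(1-\frac1{2\kappa^2p^2\sqrt n}\right)\|d\|_p^p.$$

Conclude as in (a), using Jensen's inequality. ∎

When $\rho=0$, the same orders hold for the relative objective error, because $\|x-x^*\|^2/\kappa\le2(F(x)-F^*)\le\|x-x^*\|^2$.

We now leave the $\upsilon$-greedy class. Let $1/\kappa_1$ be the strong convexity modulus of $f$ in the $\ell_1$ norm. Assumption 1 gives $n\le\kappa_1\le n\kappa$. For $\rho=0$, the single-coordinate rule with unit steps has rate $1-1/\kappa_1$ [10]. The following rule borrows its geometric schedule from continuation [5], but leaves $\rho$ unchanged.

**Threshold rule with memory:**

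Let $\tau^{-1}=\infty$ and $\alpha^k=1$. Set

$$\tau^k=\min\left\{\upsilon\max_jq_j(x^k),\ \Big(1-\frac1{4\kappa}\Big)\tau^{k-1}\right\},\qquad\mathcal J^k=\{j:q_j(x^k)\ge\tau^k\}.$$

Its analysis uses the Euclidean norm on the block and the $\ell_1$ norm off it.

**Lemma 3.3** *Under Assumption 1, if $\tau>0$ and $q_j(x)\le\tau$ for $j\notin\mathcal J$, then*

$$F(x)-F^*\le3\kappa_1\tau+2\kappa\sum_{j\in\mathcal J}q_j(x).$$

**Proof.** Put $u=x^*-x$. Averaging the two strong convexity inequalities gives

$$F(x)-F^*\le-\sum_jm_j(u_j)-\frac{\|u\|^2}{4\kappa}-\frac{\|u\|_1^2}{4\kappa_1}.$$

For $0<\theta\le1$, convexity gives $-m_j(u_j)\le-m_j(\theta u_j)/\theta\le q_j/\theta+\theta u_j^2/2$. On $\mathcal J$ take $\theta=1/(2\kappa)$. Off $\mathcal J$ take $\theta=\min\{1,\sqrt{2\tau}/|u_j|\}$, which gives $-m_j(u_j)\le\tau+\sqrt{2\tau}|u_j|$. Now use $n\le\kappa_1$ and $\sqrt{2\tau}\|u\|_1-\|u\|_1^2/(4\kappa_1)\le2\kappa_1\tau$. ∎

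**Theorem 3.2** *Suppose Assumption 1 holds, $\rho\ge0$ and $0<\upsilon\le1$. Under the rule with memory, the gap $G_k=F(x^k)-F^*$ satisfies*

$$\frac{G_k}{G_0}\le\min\left\{6\kappa_1\exp\Big(-\frac k{4\kappa}\Big),\ \exp\Big(-\frac\upsilon{6\kappa_1}\sum_{l<k}|\mathcal J^l|\Big)\right\}.$$

**Proof.** We show by induction that $G_k\le6\kappa_1\tau^k/\upsilon$. If $\tau^k=\upsilon\max_jq_j(x^k)$, apply Lemma 3.3 with $\mathcal J=\emptyset$. Otherwise, Lemmas 3.1(a) and 3.3 give

$$G_k\le\Big(1-\frac1{2\kappa}\Big)G_{k-1}+\frac{3\kappa_1\tau^{k-1}}{2\kappa}\le\Big(1-\frac1{4\kappa}\Big)\frac{6\kappa_1\tau^{k-1}}\upsilon=\frac{6\kappa_1\tau^k}\upsilon.$$

The first bound follows from $\tau^0\le\upsilon G_0$. The second follows from $G_{k+1}\le G_k-|\mathcal J^k|\tau^k$. ∎

## 4 Lower Bounds I (line search and Barzilai-Borwein steps)

In Sections 4 and 5, $f$ is a positive definite quadratic form, $\rho=0$, and $g=\nabla f$. Thus $F^*=0$. An example of dimension less than $n$ is padded with uncoupled coordinates that start at zero and never move.

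### 4.1 A Fixed Threshold

We first show that Proposition 3.1 is sharp. In the example, each update creates one large residual, which keeps the next block small.

**Theorem 4.1** *Let $0<\upsilon\le1$, $\upsilon^2n\ge12$ and $\kappa\ge20$. There are a quadratic satisfying Assumption 1 and an $x^0\ne0$ such that (2) and (3), with $\upsilon^k=\upsilon$ and the minimization rule, give*

$$f(x^k)\ge\exp\!\Big(-\frac{480k}{\upsilon^2n\kappa}\Big)f(x^0)\qquad\forall k.$$

**Proof.** Let $m=\lceil4/\upsilon^2\rceil$ and $N=\lfloor n/(m+1)\rfloor\ge\max\{2,\upsilon^2n/12\}$. Put

$$\varepsilon=20/\kappa,\qquad\omega=(1+\varepsilon)^{-1/N},\qquad c=\omega/\upsilon,\qquad\gamma=c^2/m\le1/4.$$

Define $\beta>0$ by

$$1=\gamma\omega^{-N}+\beta\sum_{l=1}^{N-1}\omega^{-l}. \tag{6}$$

For each $i$ modulo $N$, take one coordinate $a_i$ and a group $B_i$ of $m$ coordinates. Let $E$ be the symmetric matrix with entries $c/m$ between $a_i$ and $B_i$, entries $\beta/m$ between distinct groups, and zeros elsewhere. Set $f(x)=x^T(I-E)x/4$.

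By the Perron-Frobenius theorem, $\|E\|$ is the largest eigenvalue of

$$\bar E=\begin{pmatrix}\beta(N-1)&\sqrt\gamma\\ \sqrt\gamma&0\end{pmatrix}.$$

The arithmetic-geometric mean inequality in (6) gives $\gamma+\beta(N-1)\le(1+\varepsilon)^{-1/2}\le1-\varepsilon/5$. So $I-\bar E$ has determinant at least $\varepsilon/5$ and trace in $(0,2]$. Hence $\|E\|\le1-\varepsilon/10$, and Assumption 1 holds.

Consider the points $x^k$ given by

$$x_j=\omega^{k-l}\ \ (j\in B_{k-l},\ 1\le l\le N),\qquad a_{k-l}=c\,\omega^{k-l}\ \ (2\le l\le N+1).$$

Put $\sigma=\varepsilon\omega^k$. The vector $(I-E)x^k$ equals $\sigma/\upsilon$ at $a_{k-1}$ and vanishes at the other $a_i$. Its value on $B_{k-l}$ increases strictly with $l$. By (6), this value is $0$ for $l=1$ and $\sigma$ for $l=N$.

Thus (3) selects exactly $B_k\cup\{a_{k-1}\}$. The matrix $E$ vanishes on this block, so the line search zeroes the gradient there and produces $x^{k+1}$. Since $x^{k+1}$ is a cyclic shift of $\omega x^k$, we have $f(x^k)=\omega^{2k}f(x^0)$. ∎

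### 4.2 Arbitrary Greedy Blocks

The next theorem is the converse of Theorem 3.1(a). Its example forces one coordinate to travel far, while the greedy condition keeps all residuals small.

**Theorem 4.2** *For each $0<\upsilon\le1$ there is a constant $C$ with the following property. Let $n,\kappa\ge C$, $L=\lceil\log n/\log\kappa\rceil$ and $N=\kappa\sqrt n/C^L$. There are a quadratic satisfying Assumption 1 and an $x^0\ne0$ such that every $\upsilon$-greedy sequence with tame steps satisfies*

$$f(x^k)\ge16^{-1-k/N}f(x^0)\qquad\forall k.$$

**Proof.** Set

$$R=\lfloor(n/4)^{1/(2L)}\rfloor,\qquad\lambda=\frac8\kappa,\qquad\Gamma=\frac8\upsilon,\qquad\theta=\frac{1024}{\upsilon^4\kappa}.$$

We have $\min\{\sqrt n,\kappa^{1/4}\}/2-1\le R\le\sqrt\kappa$. So, for large $C$,

$$R\ge16\Gamma^2,\qquad\theta\le1/2,\qquad\theta R\le2.$$

*The example.* Split a vector $u$ into layers $V_0,\dots,V_L$ with $|V_i|=R^{2i}$. A bar denotes the mean over a layer. Define

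$$r_j=u_j-\tfrac R2\bar u_{i+1}\quad(j\in V_i),\qquad\text{with }\bar u_{L+1}=0.$$

Then $r=(I-S)u$ with $\|S\|=1/2$. Let $x=(u,y)$, where $y$ has the same length as $u$, and let

$$f(x)=\frac\lambda2\|r\|^2+\frac14\Big\|y-\frac\upsilon4u\Big\|^2.$$

There are at most $4R^{2L}\le n$ variables, and the Hessian $Q$ satisfies $(\lambda/8)I\preceq Q\preceq I$. Start with $u_j=1$ on $V_L$, with $r_j=0$ elsewhere, and with $y=\upsilon u/4$.

*Tame steps are short.* Let $s=(s^u,s^y)$ satisfy (4). For each $j$, either $s^y_j=0$ or $|s_j^y|\ge\upsilon|s_j^u|$. In both cases

$$(s_j^y-\upsilon s_j^u/4)^2\ge\frac{\upsilon^2}{16}\big((s_j^u)^2+(s_j^y)^2\big).$$

Hence $s^TQs\ge\upsilon^2\|s\|^2/32$, and so $\beta^k\le32/\upsilon^2$. Write $t=\|g\|_\infty$. A nonzero monotone step satisfies

$$\tfrac12s^TQs\le t\|s\|_1\le\frac{t\|s\|^2}{\upsilon\|s\|_\infty}.$$

Thus every tame step has $\|s\|_\infty\le64t/\upsilon^3$.

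For $j\in V_i$, with $\bar r_{-1}=0$,

$$\frac{\partial f}{\partial u_j}=\lambda r_j-\frac{\lambda\bar r_{i-1}}{2R}-\frac\upsilon4\frac{\partial f}{\partial y_j}.$$

This gives first $\lambda\|r\|_\infty\le2t$, and then $|\partial f/\partial u_j-\lambda r_j|\le\upsilon t/2$. If $u_j$ moves, (4) therefore implies $\lambda|r_j|\ge\upsilon t/2$ and

$$|r_j|\ge\frac\upsilon4\|r\|_\infty,\qquad s^u_jr_j<0,\qquad|s_j^u|\le\theta|r_j|. \tag{7}$$

*Residuals stay small.* Let $M_i(k)=\max_{j\in V_i}|r_j^k|$ and $h(k)=\bar u_L^k$. By (7), the entries of $u$ on $V_L$ are positive and nonincreasing. Each moves only when it is at least $\upsilon M_L/4$, and then loses at most half its value. Hence $M_L\le\Gamma h$ and $h(k+1)\ge h(k)/2$.

Call a time *active* if a coordinate of $u$ in $V_L$ moves. For an active time $a$, we claim

$$M_i(k)\le\Gamma^{L-i}M_L(a)\qquad\forall k\ge a. \tag{8}$$

This holds for $i=L$, and it holds for $k=a$ by (7). If $u$ does not move on $V_{i+1}$ at time $k$, then $M_i$ does not increase. If it does move, (7) gives

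$$M_i(k+1)\le(4/\upsilon+\theta R/2)M_{i+1}(k)\le\Gamma M_{i+1}(k).$$

Downward induction on $i$ proves (8). In particular, after time $a$ the single coordinate $u_0$ of $V_0$ moves by at most $\theta\Gamma^{L+1}h(a)$ per iteration.

*The coordinate $u_0$ travels far.* The definition of $r$ gives

$$u_0=(R/2)^Lh+\sum_{i<L}(R/2)^i\bar r_i.$$

At an active time $\|r\|_\infty\le\Gamma^2h/2$, so $|(2/R)^Lu_0-h|\le2\Gamma^2h/R\le h/8$. If $a<b$ are active and $h(b)\le h(a)/2$, then $u_0$ has changed by at least $(R/2)^Lh(a)/4$. Since $R^L\ge2^{-L-1}\sqrt n$, a large $C$ gives

$$b-a\ge\frac{(R/2)^L}{4\theta\Gamma^{L+1}}\ge N.$$

Up to and including the first such $b$, we have $h\ge h(a)/4$. Repeating the argument gives $h(k)\ge4^{-1-k/N}$. Finally, $f(x^k)\ge h(k)^2f(x^0)$. ∎

**Remark 1** *Both examples can be given a nonzero $\ell_1$ term. Let $e$ be the vector of ones. Take $\rho=\mu e$, replace $f(x)$ by $f(x-Me)-\mu e^Tx$, and start at $x^0+Me$. The new objective is a translate of the old one on the positive orthant, and is no smaller elsewhere. For any prescribed number of iterations, a large $M$ keeps $x^k$ and $x^k+d^k$ in that orthant.*

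## 5 Lower Bounds II (arbitrary stepsizes)

Stepsizes may now be any real numbers. Rescaling $f$ has no effect on the possible iterates, so only its condition number matters.

### 5.1 The Single-Coordinate Rule

Let $P_{ij}=\cos((i-j)\pi/4)$ for $0\le i,j\le3$. This matrix has eigenvalues $2,2,0,0$. Its range $\mathcal R$ consists of the vectors with entries $a\cos(\theta-j\pi/4)$. Extend all vectors by $g_{j+4}=-g_j$, and set

$$z_j=\frac{\cos(3\pi j/4)}{\sqrt2},\qquad\psi_j=-\cot^2(\pi/8)\frac{\sin(3\pi j/4)}{\sqrt2},\qquad\phi_j(g)=z_jg_j+\psi_jg_{j+2}.$$

Then $\|z\|=1$ and $Pz=0$. The next lemma shows that the functionals $\phi_j$ nearly agree near a tie.

**Lemma 5.1** *There is an absolute constant $C$ such that, whenever $|g_i|=\|g\|_\infty$,*

$$|\phi_i(g)-\phi_j(g)|\le C\big(|g_i|-|g_j|+{\rm dist}(g,\mathcal R)\big)\qquad\forall j.$$

**Proof.** Suppose a nonzero $g\in\mathcal R$ has two entries of maximal modulus. In the extended indexing they are adjacent. Up to scaling, we then have for some $l$

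$$g_l=g_{l+1}=\cos(\pi/8),\qquad g_{l+2}=-g_{l+3}=\sin(\pi/8).$$

Since $\psi_l+\psi_{l+1}=(z_{l+1}-z_l)\cot(\pi/8)$, it follows that $\phi_l(g)=\phi_{l+1}(g)$.

Now fix the signs of $g_i$ and $g_j$. The conditions $g\in\mathcal R$ and $|g_j|=|g_i|=\|g\|_\infty$ define a polyhedral cone, on which $\phi_i-\phi_j$ vanishes. By Hoffman's bound [6], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. This proves the claim. ∎

**Theorem 5.1** *There is an absolute constant $c>0$ such that, for $n\ge4$ and $\kappa\ge1/c$, there are a quadratic with unit Hessian diagonal and condition number at most $\kappa$, and an $x^0\ne0$, with the following property. If each iteration changes one coordinate maximizing $|g_j|$, by any real amount, then*

$$f(x^k)\ge f(x^0)/2\qquad\forall k\le cn\kappa.$$

**Proof.** First let $n=4$. Put $\lambda=2/\kappa$, $Q=(1-\lambda)P+\lambda I$, $f(x)=x^TQx/2$ and $x^0=z$. Thus $f(x^0)=\lambda/2$.

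Let $j_k$ be the selected coordinate and $\mathcal L_k$ the corresponding line through $x^k$. Since $Q_{jj}=1$ and $Q_{j,j+2}=0$, both

$$V_k=f(x)-\tfrac12g_{j_k}^2\qquad\text{and}\qquad\ell_k=z^Tx-\phi_{j_k}(g)$$

are constant on $\mathcal L_k$. The number $V_k$ is the minimum of $f$ on that line.

Evaluate $g$ at $x^{k+1}$, which lies on $\mathcal L_k$ and $\mathcal L_{k+1}$. Set $\gamma_k=|g_{j_{k+1}}|-|g_{j_k}|\ge0$. Then

$$V_k-V_{k+1}=\tfrac12(g_{j_{k+1}}^2-g_{j_k}^2)\ge\tfrac12\gamma_k^2.$$

So $V_k\le\lambda/2$ and $\sum_k\gamma_k^2\le\lambda$, whatever the stepsizes are.

If $j_{k+1}=j_k$, then $\ell_{k+1}=\ell_k$. Otherwise, minimizing over the two coordinates shows that $f(x^{k+1})\ge g_{j_k}^2/(1+1/\sqrt2)$, and hence $f(x^{k+1})\le7V_k$. It follows that $\|x^{k+1}\|\le3$ and ${\rm dist}(g,\mathcal R)\le3\lambda$. Lemma 5.1 gives $|\ell_{k+1}-\ell_k|\le C(\gamma_k+3\lambda)$. Since $\ell_0=1-O(\lambda)$, the Cauchy-Schwarz inequality yields

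$$\ell_k\ge1-O\big(\sqrt{k\lambda}+(k+1)\lambda\big).$$

At the minimizer $\hat x$ of $f$ on $\mathcal L_k$ we have $\|g\|^2\le4V_k\le2\lambda$. So there is an absolute $c_0>0$ such that $z^T\hat x\ge0.9$ whenever $\lambda\le c_0$ and $k\le c_0/\lambda$. In that case

$$f(x^k)\ge f(\hat x)\ge0.81\lambda/2\ge\tfrac34f(x^0).$$

For general $n$, take $\lfloor n/4\rfloor$ independent copies. The updates within each copy obey the same rule. If $k\le\lfloor n/4\rfloor c_0/(3\lambda)$, at least two thirds of the copies have received at most $c_0/\lambda$ updates. They retain at least half of the initial objective. ∎

Exact line search halves the error in $O(n\kappa)$ iterations. For this task it is therefore optimal among all stepsize rules, up to a constant.

### 5.2 The Threshold Rule

The next example nests copies of the tridiagonal quadratic used in classical lower bounds [9]. The threshold rule forces the inner copies to be solved again as the outer ones make progress.

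Fix $0<\upsilon\le1$ and integers $m\ge5$ and $L\ge0$. Put

$$\eta=\upsilon/2,\qquad\Lambda=10/\eta^2,\qquad K=\Lambda(4+5m/\eta),\qquad R=\lceil2Km^{3/2}\rceil.$$

Define the symmetric matrix $B\in\Re^{m\times m}$ by $y^TBy=\sum_{l=1}^m(y_l-y_{l+1})^2$, where $y_{m+1}=0$. Then $m^{-2}I\preceq B\preceq4I$. For $\zeta=(m,m-1,\dots,1)^T$, the product $B\zeta$ is the first unit vector $e_1$.

Take a complete $m$-ary tree of height $L$ with ordered children. A node of height $i$ owns $R^{2i}$ coordinates. An extra node $W$, outside the tree, owns $|W|=\lceil4/\eta^2\rceil R^{2L}$ coordinates. Let $x_v$ be the mean of $x$ over node $v$, and let $y_v\in\Re^m$ list the means over its children. Let $\bar x$ replace each coordinate by the mean over its node. Define

$$2f(x)=R^{2L}x_{\rm root}^2+|W|x_W^2+\|x-\bar x\|^2+\sum_{i=1}^L\ \sum_{v\text{ of height }i}R^{2i-2}(y_v-Kx_v\zeta)^TB(y_v-Kx_v\zeta).$$

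In orthonormal variables, the map from parents to children has norm $K\|\zeta\|/R\le1/2$. So the condition number is at most $36m^2$.

Start with $x=\bar x$, $x_{\rm root}=1$, $x_W=\eta/2$ and $y_v=Kx_v\zeta$. Consider any run of (2) and (3) with $\upsilon^k\in[\upsilon,1]$ and $\alpha^k\in\Re$. It preserves $x=\bar x$, and the nonzero entries of each step are at least $\upsilon$ times the largest in modulus.

Define the node residuals by $r_{\rm root}=x_{\rm root}$, $r_W=x_W$, and $r=By_v-Kx_ve_1$ on the children of $v$. On node $v$, the gradient differs from $r_v$ by at most $Km^2\|r\|_\infty/R^2\le\upsilon\|r\|_\infty/4$. Therefore

$$v\text{ moves at time }k\quad\Longrightarrow\quad|r_v^k|\ge\eta\|r^k\|_\infty. \tag{9}$$

Given a time interval $[a,b]$ and a height $i$, let $D$ be the largest oscillation on $[a,b]$ of a value $x_v$ of height $i$. The *checkpoints* are $a$, $b$, and the times in between at which a node of height $i$ moves. We call $[a,b]$ an *$i$-episode* if $D>0$ and $\|r\|_\infty\le\Lambda D$ at every checkpoint.

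**Lemma 5.2** *For $i\ge1$, every $i$-episode contains at least $m/4$ nonoverlapping $(i-1)$-episodes.*

**Proof.** Put $E=\Lambda D$, and let $v$ be a node of height $i$ with oscillation $D$. Every state of the nodes of height $i$ occurs at a checkpoint. For a subinterval, let $D'$ denote the largest oscillation at height $i-1$. We use two observations.

(i) *If $Kx_v$ changes by at least $4E$ between two checkpoints, they bound an $(i-1)$-episode.*

The residual of the first child is at most $E$ in modulus at both ends, so $D'\ge E$. Comparing any time with the next checkpoint shows that all residuals at height $i-1$ are at most $E+4D'\le5D'$. Now apply (9).

(ii) *Suppose $Kx_v$ changes by an amount of modulus $P$ in the single step at a checkpoint $k<b$. Let $k^+$ be the next checkpoint, and let $l^*=\min\{m,\lfloor\eta P/(5E)\rfloor\}$. Then $[k,k^+]$ contains at least $l^*-1$ nonoverlapping $(i-1)$-episodes.*

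Every node moves by at most $D/\upsilon\le E/4$ at time $k$. So, at time $k+1$, the residual on the children of $v$ is within $2E$ of $\pm Pe_1$ in each entry. Height $i$ is constant on $[k+1,k^+]$.

For $l\le l^*$, let $k_l$ be the first time after $k$ at which a child of $v$ with index at least $l$ moves. From time $k+1$ to time $\min\{k_l,k^+\}$, the sum of the first $l$ residuals is constant, since it equals $(y_v)_l-(y_v)_{l+1}-Kx_v$. During this period,

$$\|r\|_\infty\ge P/l-2E\ge4E/\eta,$$

while the children with index greater than $l$ have residuals at most $2E$. Hence $k_l<k^+$. By (9), child $l$ moves at time $k_l$ and no later child does. Thus $k_1<\dots<k_{l^*}$.

On $[k_l,k_{l+1}]$, the residual of child $l+1$ grows in modulus from at most $2E$ to at least $\eta\|r^{k_{l+1}}\|_\infty\ge4E$. Residuals at height $i-1$ vary by at most $4D'$ there. So $\|r^{k_{l+1}}\|_\infty\le8D'/\eta$, and all these residuals are at most $10D'/\eta$. Height $i-1$ moves at both endpoints, so (9) shows that this interval is an episode. This proves (ii).

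Choose two checkpoints that realize the oscillation of $x_v$. Starting from the earlier one, cut at the first checkpoint where $Kx_v$ has changed by at least $4E$, and repeat. The moduli $P_j$ of the changes over the completed pieces satisfy $\sum_jP_j\ge KD-4E$.

The last move of $Kx_v$ in piece $j$ has size at least $P_j-4E$. Put $\xi_j=\min\{m,\eta P_j/(5E)\}$. By (i) and (ii), the piece contains at least $\max\{1,\xi_j-3\}\ge\xi_j/4$ episodes. The choice of $K$ gives $\sum_j\xi_j\ge m$. ∎

**Theorem 5.2** *For each $0<\upsilon\le1$ and $0<\gamma<1/5$ there are constants $\kappa$ and $c>0$ with the following property. For every $n$, there are a quadratic of condition number at most $\kappa$ and an $x^0\ne0$ such that every run of (2) and (3), with $\upsilon^k\in[\upsilon,1]$ and $\alpha^k\in\Re$, satisfies*

$$f(x^k)\ge f(x^0)/2\qquad\forall k\le cn^\gamma.$$

**Proof.** The node $W$ contributes at least half of $f(x^0)$. So it suffices to bound the first time $b$ at which $W$ moves, if there is one.

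By (9), $\|r^b\|_\infty\le1/2$. Hence the root has oscillation $D\ge1/2$ on $[0,b]$, and its residual stays at most $1+D\le3D$. By (9) again, $[0,b]$ is an $L$-episode. Every episode has length at least one, so Lemma 5.2 gives $b\ge(m/4)^L$.

The dimension is at most $(3+4/\eta^2)R^{2L}$, and $R=O(m^{5/2})$ for fixed $\upsilon$. Choose $m$ with $\log(m/4)/(2\log R)\ge\gamma$, and then take the largest $L$ for which this dimension bound is at most $n$. Small values of $n$ are covered by decreasing $c$. ∎

## 6 Conclusions and Extensions

Moving only near-maximal coordinates has a polynomial worst-case cost in the dimension. With monotone or BB steps and $\kappa\ge n^a$, that cost is a factor $\sqrt n$ over the gradient method, up to logarithms. The example of Theorem 4.2 also shows one way in which BB steps can fail: greedy directions never reveal the small eigenvalues. These are worst-case statements, and they do not conflict with the experiments on random data in [16].

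The question of Yun and Toh is settled negatively here for halving the error with the single-coordinate rule. For the threshold rule with unbounded steps, the answer is partial. On quadratics with slowly growing $\kappa$, the best exponent of $n$ lies between $1/5$ and $1/2$, by Theorems 5.2 and 3.1(b). We have not determined it, nor whether such steps improve the dependence on $\kappa$. It also remains open whether the factor $\kappa^2$ in Theorem 3.1(b) can be reduced to $\kappa$.
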